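\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On Lexical Invariance without Canonical Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Zhang's characterization of most expressive lexical invariant graph functions. Such a function takes the same value on two graphs exactly when they differ by a reordering of the nodes and an injective renaming of the node features. For example, it identifies the path labeled $[a,a,b]$ with the path labeled $[b,b,c]$, and separates both from the path labeled $[a,b,a]$. Zhang showed that these are precisely the functions that encode, injectively up to permutation, the adjacency matrix together with the matrix recording which nodes share a feature. Our proof rests on one explicit renaming: send each feature to its target, and attach a long prefix to every other string. Both directions of the theorem then follow from a single equivalence, with no sorting, counting or canonical form. The same renaming proves the companion theorem for multisets.
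\end{abstract}

\section{Introduction}
When the features in a data set are replaced by pseudonyms, chosen afresh for each sample, a model should give an answer that does not depend on that choice, and should lose no other information. Zhang~\cite{zhang} determined all functions with these two properties, first on multisets and then, as the main theorem, on graphs. We reprove both theorems in full. The proof for graphs consists of Lemma~\ref{lem:prefix} and the few lines that prove Theorem~\ref{thm:graph}, and it relies on no cited result.

The ideas behind the argument are old. Maron et al.~\cite{maron} use the fact that equality patterns classify tuples up to permutations of a finite set of symbols, and Uria-Albizuri et al.~\cite[Theorem~2.4]{uria} state it for words; this is the closest earlier form of our lemma. Huang et al.~\cite{huang} study language models with the same symmetry. Our last step, which defines a function by checking that its value does not depend on a representative, is the usual factorization through a maximal invariant~\cite[Section~6.2]{lehmann}. Making room in an infinite set by shifting its elements is the idea of Hilbert's hotel. Our contribution is only the shorter proof: Zhang's renamings need not be surjective, so a shift produces them directly, and the nodes never have to be put in any special order.

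\section{Lexical Invariance on Multisets}
We use the definitions of~\cite{zhang}. Fix an alphabet $\Sigma$ and write $\Sigma^*$ for the set of finite strings over it. A \emph{hashing function} is any injection $\sigma:\Sigma^*\to\Sigma^*$. It acts on lists and multisets entry by entry, and the letter $\sigma$ always denotes such a function. As in~\cite{zhang}, all multisets and graphs are finite.

\begin{definition}\textbf{(most expressive multiset function)}~
Let $\mathcal S$ be the set of multisets of strings. A function $f:\mathcal S\to\Sigma^*$ is \emph{most expressive lexical invariant} if, for all $x_1,x_2\in\mathcal S$,
\[
f(x_1)=f(x_2)\iff \exists\sigma:\ x_1=\sigma(x_2).
\]
\end{definition}

To work with this definition one has to produce hashing functions. The following lemma supplies all that we need, both here and for graphs.

\begin{lemma}\label{lem:prefix}
Let $X$ and $Y$ be lists of $n$ strings. Then $X=\sigma(Y)$ for some hashing function $\sigma$ if and only if
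\begin{equation}\label{eq:pattern}
X[i]=X[j]\iff Y[i]=Y[j]\qquad\text{for all } i,j.
\end{equation}
\end{lemma}
\begin{proof}
For the ``if'' direction, take a string $w$ longer than every $X[i]$. (If $\Sigma$ is empty there is just one string, and the lemma is trivial.) Writing $ws$ for concatenation, put
\begin{equation}\label{eq:hash}
\sigma(s)=
\begin{cases}
X[i] & \text{if } s=Y[i] \text{ for some } i,\\
ws   & \text{otherwise.}
\end{cases}
\end{equation}
Condition~\eqref{eq:pattern} says that the first case is well defined and injective. The second case is injective, and its values are longer than those of the first. So $\sigma$ is a hashing function, and $\sigma(Y)=X$. The ``only if'' direction holds because hashing functions are injective.
\end{proof}

For a multiset $x$, let $c(x)$ be the multiset of the multiplicities of its distinct strings.

\begin{theorem}[{Zhang~\cite[Theorem~2.2]{zhang}}]\label{thm:set}
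A function $f:\mathcal S\to\Sigma^*$ is most expressive lexical invariant if and only if there is an injective $f':c(\mathcal S)\to\Sigma^*$ with $f(x)=f'(c(x))$ for all $x\in\mathcal S$.
\end{theorem}
For instance, such an $f$ takes the value $f'(\{1,2\})$ on $\{a,a,b\}$ and on $\{a,b,b\}$, and the different value $f'(\{3\})$ on $\{a,a,a\}$.
\begin{proof}
If $x_1=\sigma(x_2)$, then $c(x_1)=c(x_2)$ because $\sigma$ is injective. Conversely, if $c(x_1)=c(x_2)$, list the distinct strings of $x_1$ as $X$ and those of $x_2$ as $Y$, so that corresponding entries have equal multiplicities. Neither list has a repeated entry, so Lemma~\ref{lem:prefix} gives $X=\sigma(Y)$ and hence $x_1=\sigma(x_2)$. Thus $f$ is most expressive lexical invariant exactly when
\[
f(x_1)=f(x_2)\iff c(x_1)=c(x_2)\qquad\text{for all }x_1,x_2\in\mathcal S,
\]
that is, exactly when the rule $f'(c(x)):=f(x)$ is well defined and injective.
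\end{proof}

\section{Lexical Invariance on Graphs}
We turn to the main theorem. A \emph{graph} on $n$ nodes is a pair $(A,X)$ of an adjacency matrix $A\in\{0,1\}^{n\times n}$ and a list $X$ of $n$ strings. Let $\mathcal G$ be the set of graphs; the proof is the same whether $n$ is fixed or varies. A permutation $\pi$ of the nodes acts on lists by $\pi(X)[\pi(i)]=X[i]$ and on matrices by $\pi(A)_{\pi(i),\pi(j)}=A_{i,j}$.

\begin{definition}\label{def:graph}\textbf{(most expressive graph function)}~
A function $f:\mathcal G\to\Sigma^*$ is \emph{most expressive permutation invariant and lexical invariant}, or \emph{most expressive} for short, if for all graphs $(A_1,X_1)$ and $(A_2,X_2)$,
\[
f(A_1,X_1)=f(A_2,X_2)\iff
\exists\pi,\sigma:\ A_1=\pi(A_2),\ X_1=\pi(\sigma(X_2)).
\]
\end{definition}

The \emph{difference matrix} $D(X)\in\{0,1\}^{n\times n}$ has a $1$ in position $(i,j)$ precisely when $X[i]=X[j]$. Let $\mathcal P=\{(A,D(X)):(A,X)\in\mathcal G\}$. A function $f':\mathcal P\to\Sigma^*$ is \emph{injective up to permutation} if for all $(A_1,D_1),(A_2,D_2)\in\mathcal P$,
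\begin{equation}\label{eq:inj}
f'(A_1,D_1)=f'(A_2,D_2)\iff\exists\pi:\ A_1=\pi(A_2),\ D_1=\pi(D_2).
\end{equation}

\begin{theorem}[{Zhang~\cite[Theorem~3.2]{zhang}}]\label{thm:graph}
A function $f:\mathcal G\to\Sigma^*$ is most expressive if and only if there is an $f':\mathcal P\to\Sigma^*$, injective up to permutation, with $f(A,X)=f'(A,D(X))$ for all $(A,X)\in\mathcal G$.
\end{theorem}
The idea is to remove $\sigma$ from Definition~\ref{def:graph} while $\pi$ is held fixed. What remains is condition~\eqref{eq:inj}.
\begin{proof}
Write $D_1=D(X_1)$ and $D_2=D(X_2)$. By definition, $\pi(\sigma(X_2))=\sigma(\pi(X_2))$ and $D(\pi(X_2))=\pi(D_2)$. So for each $\pi$, Lemma~\ref{lem:prefix} applied to $X_1$ and $\pi(X_2)$ gives
\[
\bigl[\exists\sigma:\ X_1=\pi(\sigma(X_2))\bigr]\iff D_1=\pi(D_2),
\]
both sides being false if the lists differ in length. Hence $f$ is most expressive exactly when, for all pairs of graphs,
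\begin{equation}\label{eq:main}
f(A_1,X_1)=f(A_2,X_2)\iff\exists\pi:\ A_1=\pi(A_2),\ D_1=\pi(D_2).
\end{equation}
For the ``if'' direction, substituting $f'(A,D(X))=f(A,X)$ into \eqref{eq:inj} gives \eqref{eq:main}. For the ``only if'' direction, taking $\pi$ to be the identity in \eqref{eq:main} shows that $f'(A,D(X)):=f(A,X)$ is well defined on $\mathcal P$, and then \eqref{eq:main} is \eqref{eq:inj}.
\end{proof}

\begin{remark}
The domain of $f'$ is implicit in~\cite{zhang}, where its second argument is always a difference matrix. Using $\mathcal P$ loses nothing. An $f'$ given on all pairs of binary matrices can be restricted to $\mathcal P$. Conversely, if new output values are allowed, an $f'$ on $\mathcal P$ extends to all pairs, still satisfying \eqref{eq:inj}, by giving each remaining permutation class its own new value. Without new values such an extension may not exist. Indeed, if $\Sigma$ is finite and nonempty and $n$ varies, then $\mathcal P$ has countably infinitely many permutation classes, so $f'$ can already use every string.
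\end{remark}

\section{Comparison}
We know of no earlier written proof of Theorem~\ref{thm:graph} other than Zhang's. Table~\ref{tab:compare} lists the steps of that proof and what replaces them here. The first row can be seen on Zhang's example of hashing $\{a,a,b\}$ to $\{b,b,c\}$. After $a\mapsto b$ and $b\mapsto c$, the string $c$ needs a new image. Zhang sends it to the vacated string $a$, and in general must argue that there are as many vacated strings as displaced ones. Formula~\eqref{eq:hash} with $w=aa$ sends it to $aac$, and never asks how the two lists overlap.

\begin{table}[ht]
\centering
\caption{The steps in the two proofs of Theorem~\ref{thm:graph}.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.21\textwidth}p{0.45\textwidth}p{0.26\textwidth}@{}}
\toprule
Step & Zhang~\cite{zhang} & This paper\\
\midrule
Constructing $\sigma$ &
Sort both lists into blocks, alter the identity map, and restore injectivity by counting &
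Formula~\eqref{eq:hash}\\[2pt]
Constructing $f'$ &
Sort the blocks by size, pass to a canonical list, recover it from a block-diagonal matrix, and apply an auxiliary function $f''$ &
$f'(A,D(X)):=f(A,X)$\\[2pt]
Checking that $f'$ represents $f$ &
A chain of five equalities &
True by definition\\
\bottomrule
\end{tabular}
\end{table}

One could also assemble a proof from the standard facts on orbits and maximal invariants credited in the introduction. Those facts concern groups, and the hashing functions on an infinite $\Sigma^*$ do not form a group. That route must therefore show that a matching between two finite sets of strings extends to a \emph{bijection} of $\Sigma^*$, by counting or by an induction with transpositions. Our saving over it is smaller than over the original proof: it consists in dropping this step, and the group of renamings with it. Formula~\eqref{eq:hash} can do so because the features range over all of $\Sigma^*$, as they do in Zhang's theorems. A variant with a finite vocabulary would still need the extension to a bijection.

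\end{document}
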